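\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tB}{\tilde{\mathcal{B}}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{A short convergence proof for mass lumping preconditioners\\ of a class of discrete fourth order parabolic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zheng, Chen, Hu, Chen, Nochetto and Xu introduced two mass lumping preconditioners for fourth order parabolic problems discretized by mixed linear finite elements. For symmetric, uniformly positive definite coefficients and exactly applied preconditioners, they proved that the preconditioned matrices have spectral radius less than two, and that GMRes converges linearly, when $\tau\ge Ch^2$. Here $h$ is the meshsize and $\tau^2$ is the time step. We give a short, self-contained proof with explicit constants. After a block diagonal scaling, the square of the symmetric preconditioner is at least the identity, while the lumping error has norm $O(h^2/\tau)$. This yields the spectral bound and the GMRes estimate together, without pseudospectra. We also reprove their result for proportional coefficients, which needs no constraint on $\tau$. In two dimensions, we remove the constraint for the symmetric preconditioner when the ratio of the coefficients varies by a factor of at most $24$.
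\end{abstract}

\section{Introduction}
Models of thin films, surface diffusion and phase separation lead to parabolic equations of fourth order in space. With a mixed finite element method, each implicit time step requires the solution of an indefinite two-by-two block system that couples two stiffness matrices through a mass matrix. This note concerns the convergence theory of preconditioners obtained by lumping that mass matrix.

B\"ansch, Morin and Nochetto \cite{BMN} preconditioned such problems by operator splitting. Later, Zheng, Chen, Hu, Chen, Nochetto and Xu \cite{Z} proposed to lump one or both mass blocks in the preconditioner only. Their main result \cite[Theorem 1, Corollaries 1 and 2]{Z} is that, for $\tau\ge Ch^2$, the preconditioned matrix has spectral radius $\rho<2$ and GMRes converges with rate at most $\rho/2$. The spectral bound comes from a computation with complex eigenvectors and a quadrature estimate quoted from Chen and Thom\'ee \cite{CT}. Eigenvalues alone do not control GMRes, so the proof continues with a pseudospectral estimate \cite{TE}, a bound on the pseudospectrum through the Jordan form, and an argument from \cite{BMN}. For proportional coefficients and one lumped block, they remove the constraint by means of a block inverse and the Sherman--Morrison--Woodbury formula \cite[Theorem 2, Corollary 3]{Z}. We know of no other proof of these results. Recently, Dabeti\'c \cite{D} obtained spectral bounds for lumped preconditioners of other mixed problems from inf-sup conditions.

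The tools that we use are known. The block matrix is quasi-definite in the sense of Vanderbei \cite{V}. The scaling of such a matrix by its diagonal blocks, and the resulting bound on the inverse, can be found in Veseli\'c and Veseli\'c \cite[Section 2]{VV}. Kirsch, Metzger and M\"uller \cite{KMM} obtained a related spectral gap by squaring a block operator. The difference between the lumped and consistent mass matrices is a graph Laplacian; see Voet, Sande and Buffa \cite{VSB}. The corresponding identity also appears in \cite[Lemma 4]{Z}, where it serves only to determine a sign.

In this work, we show that two identities suffice for the main result of \cite{Z}. The graph Laplacian identity bounds the lumping error directly, on any simplicial mesh, and replaces the quoted quadrature estimate. Squaring the scaled preconditioner bounds its inverse. The cancellation in this square is the one exploited by the test vector $(v,-u)$ in \cite{Z}, but here it bounds a \emph{norm} instead of individual eigenvalues. The GMRes estimate then follows by taking powers, and the whole pseudospectral step disappears. As in \cite{Z}, the analysis assumes that the preconditioners are applied exactly.

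Sections 2 and 3 fix the notation. Section 4 proves the main result (Lemma \ref{lem:error}, Theorem \ref{thm:main}, Corollaries \ref{cor:B} and \ref{cor:tB}), and its last subsection treats the cases without a constraint on $\tau$. Section 5 contains closing comments.

\section{Model Problem and Discretization}
\subsection{Model problem}
Let $\Omega\subset\mathbb{R}^d$, $d\ge1$, be a bounded polyhedral domain, and let $\tau>0$ be the square root of the time step. One time step in mixed form reads
\[
u-\tau\operatorname{div}(a\nabla v)=f,\qquad \tau\operatorname{div}(b\nabla u)+v=g\quad\text{in }\Omega .
\]
We impose $u=v=0$ on a boundary part $\Gamma_D$ of positive measure, and homogeneous natural conditions on the rest. The coefficients are bounded measurable symmetric matrix functions with
\begin{equation}\label{coercive}
\xi^Ta(x)\xi\ge a_0|\xi|^2,\qquad \xi^Tb(x)\xi\ge b_0|\xi|^2,\qquad a_0,b_0>0 .
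\end{equation}
The proof of \cite[Theorem 1]{Z} also uses symmetry and positive lower bounds.

\subsection{Finite element discretization}
Let $\mathcal T$ be a conforming simplicial mesh, fitted to $\Gamma_D$, whose elements have diameter at most $h$. Let $\phi_i$ be the hat function of the vertex $z_i$. The space $\mathbb V_{\mathcal T}$ is spanned by the hat functions of the $N_h$ free vertices. We identify $w\in\mathbb V_{\mathcal T}$ with its vector of values $w_i=w(z_i)$ at these vertices. In the unknowns $(v,u)$, the system matrix is
\[
\cA=\begin{pmatrix}\tau A&M\\ M&-\tau B\end{pmatrix},\qquad
M_{ij}=(\phi_i,\phi_j),\quad A_{ij}=(a\nabla\phi_i,\nabla\phi_j),\quad B_{ij}=(b\nabla\phi_i,\nabla\phi_j).
\]
The matrices $M$, $A$, $B$ are symmetric positive definite. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\kappa$, $\sigma$, $\rho$ for the condition number, spectrum and spectral radius. Inequalities between symmetric matrices refer to their quadratic forms.

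\section{Mass Lumping Preconditioners}
The lumped mass matrix $\bar M$ is diagonal, with
\[
\bar M_{ii}=\sum_{j\in\mathcal N}(\phi_i,\phi_j).
\]
Here $\mathcal N$ indexes either the free vertices, which gives the row sums of $M$, or all vertices, which gives the vertex quadrature rule. The two conventions differ next to $\Gamma_D$. Both occur in \cite{Z}, and our proofs cover both. The lumping error and the preconditioners of \cite{Z} are
\[
D=\bar M-M,\qquad
\cB=\begin{pmatrix}\tau A&\bar M\\ \bar M&-\tau B\end{pmatrix},\qquad
\tB=\begin{pmatrix}\tau A&M\\ \bar M&-\tau B\end{pmatrix}.
\]

\section{Convergence Analysis of Preconditioned GMRes Method}
By definition of the method \cite{SS}, the GMRes residuals for $R=\cA\cB^{-1}$ or $R=\cA\tB^{-1}$ satisfy
\begin{equation}\label{gmres}
\|r_k\|\le\|p(R)r_0\|\quad\text{for every polynomial $p$ with $\deg p\le k$ and $p(0)=1$.}
\end{equation}
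The main result needs only one fact about finite elements.

\begin{lemma}[Lumping error]\label{lem:error}
For all $w\in\mathbb V_{\mathcal T}$,
\[
0\le w^TDw\le\frac{h^2}{2}\int_\Omega|\nabla w|^2 .
\]
\end{lemma}
\begin{proof}
Since $w$ vanishes at the Dirichlet vertices,
\[
w^TDw=\sum_{i,j\in\mathcal N}(\phi_i,\phi_j)(w_i^2-w_iw_j)
=\frac12\int_\Omega\sum_{i,j\in\mathcal N}\phi_i\phi_j\,(w_i-w_j)^2 .
\]
On each element only its own vertices contribute, and for these $|w_i-w_j|\le h|\nabla w|$ because $w$ is affine there. The weights $\phi_i\phi_j$ are nonnegative and their sum is at most one.
\end{proof}

\subsection{Analysis with the constraint $\tau\ge Ch^2$}
Put
\[
q=\frac{h^2}{2\tau\sqrt{a_0b_0}},\qquad W=\tau^{-1/2}\diag(A^{-1/2},B^{-1/2}),
\]
and abbreviate $X_W=WXW$.

\begin{theorem}[Spectral bound for $\cB^{-1}\cA$]\label{thm:main}
Assume \eqref{coercive}. Then $\cB$ is invertible, and every eigenvalue $\lambda$ of $\cB^{-1}\cA$ satisfies $|\lambda-1|\le q$. In particular,
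\[
\rho(\cB^{-1}\cA)\le\tfrac32<2\qquad\text{if }\tau\ge Ch^2,\quad C=(a_0b_0)^{-1/2}.
\]
\end{theorem}
\begin{proof}
With $K=\tau^{-1}A^{-1/2}\bar MB^{-1/2}$ and $F=\tau^{-1}A^{-1/2}DB^{-1/2}$, we have
\[
\cB_W=\begin{pmatrix}I&K\\K^T&-I\end{pmatrix},\quad
\cB_W^2=\begin{pmatrix}I+KK^T&0\\0&I+K^TK\end{pmatrix},\quad
\cB_W-\cA_W=\begin{pmatrix}0&F\\F^T&0\end{pmatrix}.
\]
As $\cB_W$ is symmetric and $\cB_W^2\ge I$, we get $\|\cB_W^{-1}\|\le1$. Lemma \ref{lem:error} gives $D\le\frac{h^2}{2a_0}A$ and $D\le\frac{h^2}{2b_0}B$, so
\[
\|\cB_W-\cA_W\|=\|F\|\le\tau^{-1}\|D^{1/2}A^{-1/2}\|\,\|D^{1/2}B^{-1/2}\|\le q .
\]
Hence $W^{-1}(I-\cB^{-1}\cA)W=\cB_W^{-1}(\cB_W-\cA_W)$ has norm at most $q$.
\end{proof}

\begin{corollary}[Convergence rate of GMRes for $\cA\cB^{-1}$]\label{cor:B}
Assume \eqref{coercive}. Then
\[
\|r_k\|\le\kappa(W)\,q^k\,\|r_0\|,
\]
where $\kappa(W)=\kappa(\diag(A,B))^{1/2}$ is independent of $\tau$. If $q\le1/3$, then $q\le\rho(\cB^{-1}\cA)/2$.
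\end{corollary}
\begin{proof}
The matrix $W(I-R)W^{-1}=(\cB_W-\cA_W)\cB_W^{-1}$ also has norm at most $q$. Take $p(z)=(1-z)^k$ in \eqref{gmres}. If $q\le1/3$, then $\rho(\cB^{-1}\cA)\ge1-q\ge2q$.
\end{proof}

\begin{corollary}[Convergence rate of GMRes for $\cA\tB^{-1}$]\label{cor:tB}
Assume \eqref{coercive} and $q<1$, and let $\tilde q=q/(1-q)$. Then $\tB$ is invertible, every eigenvalue of $\tB^{-1}\cA$ satisfies $|\lambda-1|\le\tilde q$, and
\[
\|r_k\|\le\kappa(W)\,\tilde q^{\,k}\,\|r_0\| .
\]
If $\tilde q\le1/3$, then $\tilde q\le\rho(\tB^{-1}\cA)/2$.
\end{corollary}
\begin{proof}
The matrix $\tB_W$ differs from $\cB_W$ by the single block $F$, and from $\cA_W$ by the single block $F^T$. Thus $\|\tB_Wx\|\ge(1-q)\|x\|$ for all $x$, and $\|\tB_W-\cA_W\|\le q$. The products of $\tB_W^{-1}$ and $\tB_W-\cA_W$, in either order, have norm at most $\tilde q$, and we conclude as before.
\end{proof}

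For $\tau\ge3(a_0b_0)^{-1/2}h^2$ we have $q\le1/6$ and $\tilde q\le1/5$. Both preconditioned matrices then have spectral radius $\rho<2$, and GMRes converges with rate at most $\rho/2$. This completes the proof of the main result of \cite{Z}.

\subsection{Analysis without the constraint $\tau\ge Ch^2$}
In this subsection $A$ and $B$ need only be symmetric positive definite. Fix any $C_1\in(0,1)$ with $C_1\bar M\le M$, so that
\begin{equation}\label{equiv}
0\le D\le(1-C_1)\bar M .
\end{equation}
The elementwise argument of Wathen \cite{W} shows that $C_1=1/(d+2)$ is always admissible. Indeed, the mass matrix of an element $T$ is $\frac{|T|}{(d+1)(d+2)}(I+\mathbf 1\mathbf 1^T)$, and the contribution of $T$ to $\bar M$ is at most $\frac{|T|}{d+1}I$.

\begin{theorem}[Spectrum of $\tB^{-1}\cA$]\label{thm:prop}
If $B=\alpha A$ with $\alpha>0$, then for all $h$ and $\tau$ the matrix $\tB$ is invertible and $\sigma(\tB^{-1}\cA)\subset(C_1,1]$.
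\end{theorem}
\begin{proof}
A column operation leads directly to the symmetric pencil of \cite[Lemma 6]{Z}. With $S=\bar M+\alpha\tau^2AM^{-1}A$,
\[
U=\begin{pmatrix}0&I\\M^{-1}&-\tau M^{-1}A\end{pmatrix},\qquad
\cA U=\begin{pmatrix}I&0\\ \ast&S-D\end{pmatrix},\qquad
\tB U=\begin{pmatrix}I&0\\ \ast&S\end{pmatrix}.
\]
So $\tB$ is invertible, and $R=\cA\tB^{-1}$ is block lower triangular with diagonal blocks $I$ and $Z=I-DS^{-1}$. By \eqref{equiv}, $0\le D<(1-C_1)S$, and hence $\sigma(Z)\subset(C_1,1]$. Finally, $\tB^{-1}\cA$ is similar to $R$.
\end{proof}

\begin{corollary}[Convergence rate of GMRes for proportional coefficients]\label{cor:prop}
If $B=\alpha A$ with $\alpha>0$, then for $R=\cA\tB^{-1}$ and $k\ge1$,
\[
\|r_k\|\le2\max(1,\sqrt\alpha)\,\|D\|\,\|M^{-1}\|\;\theta^{k-1}\|r_0\|,\qquad
\theta=\frac{1-\sqrt{C_1}}{1+\sqrt{C_1}} .
\]
\end{corollary}
\begin{proof}
Write $r_0=\tB(v,u)$, so that $(I-R)r_0=(0,Dv)$. The symmetric matrix $Y=I-D^{1/2}S^{-1}D^{1/2}$ has the same eigenvalues as $Z$, and $ZD^{1/2}=D^{1/2}Y$. Let $p$ be the Chebyshev polynomial of degree $k-1$ for $[C_1,1]$, normalized by $p(0)=1$, so that $|p|\le2\theta^{k-1}$ on this interval. By \eqref{gmres},
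\[
\|r_k\|\le\|p(R)(I-R)r_0\|=\|D^{1/2}p(Y)D^{1/2}v\|\le2\theta^{k-1}\|D\|\,\|v\| .
\]
The inner product of $r_0$ with $(\alpha u,v)$ equals $\alpha u^TMu+v^T\bar Mv$. With $t^2=\alpha\|u\|^2+\|v\|^2$, this gives $\lambda_{\min}(M)\,t^2\le\max(1,\sqrt\alpha)\,t\,\|r_0\|$. It remains to use $\|v\|\le t$.
\end{proof}

This rate is smaller than the rate $(1-C_1/2)/(1+C_1)$ of \cite[Corollary 3]{Z}; for $C_1=1/4$ the two are $1/3$ and $7/10$. On quasi-uniform meshes the prefactor is bounded independently of $h$ and $\tau$.

\begin{remark}[The prefactors of \cite{Z}]
Corollaries 1 and 3 of \cite{Z} express their prefactors through a Jordan basis $V$ of $R$ and the largest size $m$ of a Jordan block. These prefactors are at least $4^{m-1}\kappa(V)$ and $(4/C_1)^{m-1}\kappa(V)$, respectively (we read the matrix $E$ there as $\cB^{-1}\cA-I$). The estimates in that form follow too. Rescaling the Jordan basis so that the superdiagonal ones become $\epsilon\in(0,1]$ gives, for $c>0$,
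\[
\|(I-R/c)^k\|\le\kappa(V)\,\epsilon^{1-m}\Big(\frac{\rho(R-cI)+\epsilon}{c}\Big)^k .
\]
For $R=\cA\cB^{-1}$ and $q\le1/6$, the choice $c=1$, $\epsilon=1/4$ gives a rate of at most $5/12\le\rho(R)/2$. In the setting of Theorem \ref{thm:prop}, the choice $c=(1+C_1)/2$, $\epsilon=C_1/4$ gives at most $(1-C_1/2)/(1+C_1)$.
\end{remark}

The last result goes beyond \cite{Z} and is not needed above. It follows the proof of Theorem \ref{thm:main}, with the scaling taken from the mass blocks.

\begin{theorem}[Coefficients with a bounded ratio]\label{thm:ratio}
Suppose that $\alpha s^{-2}A\le B\le\alpha s^2A$ with $\alpha>0$ and $s\ge1$, and let $\delta=(1-C_1)(s+s^{-1})/2$. For all $h$ and $\tau$, every eigenvalue of $\cB^{-1}\cA$ satisfies $|\lambda-1|\le\delta$, and for $R=\cA\cB^{-1}$,
\[
\|r_k\|\le\big(\max(\alpha,\alpha^{-1})\,\kappa(\bar M)\big)^{1/2}\,\delta^k\,\|r_0\| .
\]
For $d=2$ and $C_1=1/4$, we have $\delta<1$ whenever $s^4\le24$.
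\end{theorem}
\begin{proof}
Now take $W=\diag(\alpha^{1/4}\bar M^{-1/2},\alpha^{-1/4}\bar M^{-1/2})$. Then $\|\cB_W-\cA_W\|\le1-C_1$ by \eqref{equiv}, and
\[
\cB_W=\begin{pmatrix}L_1&I\\I&-L_2\end{pmatrix},\qquad 0<s^{-2}L_1\le L_2\le s^2L_1 .
\]
Let $\eta=(s-s^{-1})/2$. We have $|1-\beta|\le2\eta\sqrt\beta$ for $\beta\in[s^{-2},s^2]$. Reducing $L_1$ to $I$ and $L_2$ to $\diag(\beta_i)$ by one congruence therefore gives
\[
|u^T(L_1-L_2)v|\le\eta\,(v^TL_1v+u^TL_2u).
\]
For $x=(v,u)$ and $y=(u+\eta v,\,v-\eta u)$, it follows that
\[
y^T\cB_Wx=\|x\|^2+u^T(L_1-L_2)v+\eta\,(v^TL_1v+u^TL_2u)\ge\|x\|^2 .
\]
Since $\|y\|=\sqrt{1+\eta^2}\,\|x\|$, we get $\|\cB_W^{-1}\|\le\sqrt{1+\eta^2}=(s+s^{-1})/2$. We conclude as in Theorem \ref{thm:main} and Corollary \ref{cor:B}. For $C_1=1/4$, the condition $\delta<1$ means $s<(4+\sqrt7)/3$, and the fourth power of this number exceeds $24$.
\end{proof}

For scalar coefficients one may take $s^4=\sup(b/a)/\inf(b/a)$. The first test problem of \cite[Section 6]{Z} has $d=2$ and $s^4=2$, so there $\delta<0.77$ for all $h$ and $\tau$.

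\section{Conclusions}
The spectral bound and the GMRes rates of \cite{Z} for $\tau\ge Ch^2$ follow from two inequalities, $\|\cB_W^{-1}\|\le1$ and $\|\cB_W-\cA_W\|\le q$. Each comes from one identity, and neither requires shape regularity of the mesh. The constraint on $\tau$ can be dropped for $\tB$ when the coefficients are proportional, and for $\cB$ when $\delta<1$ in Theorem \ref{thm:ratio}. General degenerate coefficients and inexact multigrid solves, which are tested numerically in \cite{Z}, remain outside this analysis.

\end{document}
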